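# A Short Convergence Proof for Asynchronous Greedy Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short, self-contained proof that the Asynchronous Greedy Coordinate Descent (Asy-GCD) algorithm of You et al. converges linearly. Their bound is false as printed, as we show with three quadratic examples, so we prove a corrected theorem. The proof consists of one estimate for a single iteration and one summation. It allows delays of order $n^{1/2}$ instead of $n^{1/4}$, where $n$ is the number of blocks, and improves the dependence on the error bound constant from $\kappa^{-2}$ to $\kappa^{-1}$. We cover both the selection rule that the original proof uses and the one that the original algorithm specifies.

## 1 Introduction

Asynchronous coordinate methods let many processors update a shared vector using gradients that may be out of date. You et al. [12] combined this idea with greedy selection: the $N=mn$ coordinates form $n$ blocks of size $m$, and each update changes the most promising coordinate of a random block. Their main result [12, Theorem 2] asserts, in the notation of Section 3, that

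$$\mathbb E f(x_k)-f^*\le\Big(1-\frac{2L_{\max}b}{L\kappa^2n}\Big)^k(f(x_0)-f^*),\qquad b=\Big(\frac{L_T^2}{18\sqrt nL_{\max}L_{\rm res}}+2\Big)^{-1}\le\frac12, \tag{1}$$

whenever $n\ge6$ and $T(T+1)\le\sqrt nL_{\max}/(4\mathrm eL_{\rm res})$.

**Statement (1) is false in this generality.** Three steps of its proof fail.

1. After equation (19) of [12], $1/N$ is replaced by $1/n$ in front of a negative quantity.
2. The selected coordinate is assumed to decrease the quadratic model by at least the average over its block. This holds for the GS-q rule, but the algorithm uses the GS-r rule.
3. The inequality $f(x)-f^*\le\frac L2\|x-\mathcal P_S(x)\|^2$ omits a linear term involving the gradient at the solution.

Correcting the first step and granting the other two as hypotheses leaves the claim (1) with $N$ in place of $n$ in the leading denominator. We prove that claim with at least twice the rate and a weaker delay condition (Theorem 2(b)). We also prove linear convergence without the extra hypotheses (Theorems 2(a) and 3), and recover (1) exactly as printed for GS-q when the blocks are not too large.

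The argument in [12] rests on a lemma, imported from [6], which says that expected squared residuals cannot shrink too quickly. This lemma is used to compare stale and fresh residuals, and it requires two auxiliary constants and three side conditions. We need none of this. We bound the optimality gap directly by the *stale* quantities that the worker computes, plus the squared gradient error. The errors are then absorbed in one sum.

Section 2 reviews earlier work and Section 3 states the results. Section 4 discusses kernel SVM, and Section 5 gives the counterexamples. The proofs are in the Appendix.

## 2 Related Work

**Greedy Coordinate Descent.** Tseng and Yun [11] studied the GS-r and GS-q rules and proved linear convergence of serial GS-q under an error bound. Nutini et al. [8] gave an $\ell_1$-regularized example in which one GS-r step makes too little progress. Our Example 2 shows that under box constraints this can persist for arbitrarily many steps. Karimireddy et al. [5] studied serial greedy rules on boxes by counting the steps that the boundary does not interrupt.

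**Error Bounds.** For the proximal gradient method, convexity and the projection inequality give an iteration complexity linear in the error bound constant; see Drusvyatskiy and Lewis [3, Section 3]. Bounding the gap by the model decrease is the proximal Polyak–Łojasiewicz inequality of [4]. Our inequality (6) is a version of these estimates for an inexact gradient.

**Asynchronous Coordinate Descent.** The analysis in [12] follows Liu and Wright [6]. Later analyses of random selection ($m=1$) avoid their lemma. Sun, Hannah and Yin [9] and Traoré, Salzo and Villa [10] use Lyapunov functions containing a weighted history of steps. The latter obtain a linear rate under an error bound, with one contraction per $T+1$ iterations.

The closest argument to ours is the short analysis of Cheung, Cole and Tao [2, Section 3.2]. They bound the shortfall relative to the serial method and pay for it with part of the progress. This gives linear convergence for strongly convex problems with delays of order $\sqrt n$. We borrow this amortization idea, in the form of the summation of Aytekin, Feyzmahdavian and Johansson [1, Lemma 1], which we reprove. These results do not give a rate for Asy-GCD. Our proof needs no comparison with serial progress, no history-dependent potential, and no recursion for the distance to the solution set.

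## 3 Asynchronous Greedy Coordinate Descent

The problem is $\min_{x\in\Omega}f(x)$, where $f:\mathbb R^N\to\mathbb R$ is convex and differentiable and $\Omega=\Omega_1\times\dots\times\Omega_N$ is a product of closed intervals.

**Notation:** The solution set $S$ is nonempty, $f^*$ is the optimal value, and $F=f-f^*$. Euclidean projection is written $\mathcal P$, and $e_i$ is the $i$th unit vector. The step size is always $\gamma=1/(3L_{\max})$, and

$$\tilde x=\mathcal P_\Omega(x-\gamma\nabla f(x)),\qquad \theta=\min\{\gamma,1/\gamma\}.$$

The gradient takes a single value $g^*$ on $S$. Indeed, for $y,z\in S$, the nonnegative function $f(\cdot)-f^*-\langle\nabla f(y),\cdot-y\rangle$ is at most zero at $z$, so its gradient vanishes there.

---

**Algorithm 1** Asy-GCD [12]. Given $x_0\in\Omega$, for $k=0,1,\dots$:

1. Let $g=\nabla f(\hat x_k)$, where $\hat x_k$ is the point read, and let $d=\mathcal P_\Omega(x_k-\gamma g)-x_k$.
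2. Draw one of the $n$ blocks uniformly at random.
3. Choose $i_k$ in that block with the largest score:
   - **GS-r** (specified in [12]): $\;|(x_k-\mathcal P_\Omega(x_k-g))_i|$;
   - **GS-q** (used in the proof in [12]): $\;q_i=-g_id_i-d_i^2/(2\gamma)$.
4. Set $x_{k+1}=x_k+d_{i_k}e_{i_k}$.

---

The two rules coincide if $\Omega=\mathbb R^N$ or $m=1$.

**Assumption 1.**

1. **(Bounded Delay)** $\hat x_k=x_k-\sum_{j\in J(k)}(x_{j+1}-x_j)$ for a set $J(k)\subset\{k-T,\dots,k-1\}$ of nonnegative indices.
2. **(Equal Blocks)** Every block has $m$ coordinates.
3. **(Lipschitz Gradient)** There are constants $0<L_{\max}\le L_{\rm res}\le L$ such that $\nabla f$ is $L$-Lipschitz and, along each direction $e_i$, $\nabla f$ is $L_{\rm res}$-Lipschitz and $\nabla_if$ is $L_{\max}$-Lipschitz.
4. **(Global Error Bound)** $\|x-\mathcal P_S(x)\|\le\kappa\|\tilde x-x\|$ for all $x\in\Omega$.
5. **(Independence)** The block drawn at iteration $k$ is independent of the history, including $\hat x_k$.

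These are the assumptions of [12], with two conventions of its proof made explicit. First, the read does not depend on the block drawn. Second, the $L_{\rm res}$ bound applies at the points read. We need it only on a box containing those points and $\Omega$. The constant $L_T$ in (1) is the Lipschitz constant of $\nabla f$ for changes in at most $T$ coordinates, and we do not use it.

**Theorem 2** (Convergence). *Suppose that Assumption 1 holds and*

$$T\le\frac{\sqrt nL_{\max}}{2L_{\rm res}}. \tag{2}$$

*(a) With the GS-q rule,*

$$\mathbb EF(x_k)\le\Big(1-\frac1{\max\{1,3\kappa\}\,N}\Big)^kF(x_0).$$

*(b) If $g^*=0$, then with the GS-r rule*

$$\mathbb EF(x_k)\le\Big(1-\frac{2\theta^2L_{\max}}{L\kappa^2N}\Big)^kF(x_0),$$

*and with the GS-q rule the same holds with $\theta$ replaced by $1$.*

For GS-r with $g^*\ne0$ and $m\ge2$, Example 2 rules out every bound of this form. Linear convergence still holds, with a larger prefactor.

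**Theorem 3** (GS-r on any box). *Under Assumption 1 and (2), the GS-r rule satisfies*

$$\mathbb EF(x_k)\le\Big(1-\frac{\theta^4L_{\max}^2}{160\,mL^2\kappa N}\Big)^k\Big(F(x_0)+\|g^*\|\sqrt{F(x_0)/L_{\max}}\Big).$$

Condition (2) follows from the delay condition of [12], and none of our rates depends on $T$. The range of linear speedup in this model therefore grows from $T=O(n^{1/4})$ to $T=O(n^{1/2})$.

We now compare constants, using $2b\le1$. Theorem 2(a) gives (1) exactly as printed whenever $m\max\{1,3\kappa\}\le L\kappa^2/L_{\max}$. For $L=L_{\max}$ and $\kappa\ge3$ this means $m\le\kappa/3$, whereas Example 1 violates (1) for $m\ge4\kappa$. The contraction factor of Theorem 3 is at least as good as that of (1) once $\kappa\ge160m^2L/(\theta^4L_{\max})$. We do not know whether its dependence on $m$, $\theta$ and $L/L_{\max}$ is optimal.

## 4 Application to Kernel SVM

The dual problem solved in [12] minimizes $\frac12\alpha^TQ\alpha-\sum_i\alpha_i$ over a box. Here $g_i^*\ne0$ for every training point that is not exactly on the margin, so the relevant results are Theorems 2(a) and 3. The Gaussian kernel has $L_{\max}=1$ and $\theta=1/3$. When the gradient is kept in memory, either score costs $O(1)$ per coordinate, so GS-q has the better guarantee at the same order of cost.

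The implementation in [12] uses the step $1/Q_{ii}$ and ties threads to blocks. Like (1), our theorems concern Algorithm 1 and not that variant.

## 5 Counterexamples

Take $n\ge500$, $T=1$ and $J(k)=\emptyset$. Each example satisfies all hypotheses of [12], with $L_T=L_{\rm res}$ and $2b>0.99$.

**Example 1 (the rate must involve $N$).** Let $\Omega=\mathbb R^N$, $\kappa\ge3$ and

$$f(z)=\tfrac12z_1^2+\tfrac3{2\kappa}\textstyle\sum_{i\ge2}z_i^2.$$

All Lipschitz constants equal $1$, and the error bound holds with constant $\kappa$. Start at $(0,1,\dots,1)$. Each step multiplies at most one nonzero coordinate by $1-1/\kappa$, so the AM–GM inequality gives

$$F(x_k)/F(x_0)\ge(1-1/\kappa)^{2k/(N-1)}\ge\big(1-3/(\kappa N)\big)^k.$$

For $m\ge4\kappa$ this contradicts (1), even if a constant prefactor is allowed. It also shows that the rate in Theorem 2(a) is optimal up to a factor of $9$.

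**Example 2 (GS-r needs a larger prefactor).** Let $m\ge2$, $\Omega=[0,1]^N$ and $f(z)=\frac12\|z\|^2+Az_1$ with $A>0$. All Lipschitz constants equal $1$, $\kappa=3$, and the GS-r score of coordinate $i$ is $z_i$. Put coordinates $1$ and $2$ in the same block and start at $((2/3)^K,1,0,\dots,0)$.

Coordinate $2$ outscores coordinate $1$ throughout the first $K$ steps. Hence $F(x_K)\ge A(2/3)^K$, while $F(x_0)\le A(2/3)^K+1$. Their ratio tends to $1$ as $A\to\infty$. Since $K$ is arbitrary, no bound $c(1-\sigma)^kF(x_0)$ can hold with $c$ and $\sigma\in(0,1)$ depending only on the constants of Assumption 1.

**Example 3 (replacing $n$ by $N$ is not enough, even for $m=1$).** Let $\Omega=[0,1]^N$ and

$$f(z)=3\textstyle\sum_iz_i+\tfrac12\sum_i(z_i-\bar z)^2,$$

where $\bar z$ is the mean of the coordinates. Then $L=1$, $L_{\max}=1-1/N$ and $L_{\rm res}=\sqrt{L_{\max}}$. Since $\nabla_if(z)\ge3z_i$ on $\Omega$, we have $\tilde z=0$ and $\kappa=1$. From $(1,\dots,1)$, either rule gives

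$$F(x_1)/F(x_0)=1-(1-L_{\max}/6)/N>1-0.84/N.$$

The bound (1), even with $N$ in its leading denominator, requires a ratio below $1-0.98/N$.

**Conclusions** Asy-GCD converges linearly under either selection rule for delays up to order $\sqrt n$, although not always at the rate stated in [12]. Bounding the optimality gap through the stale step reduces the analysis to the two lemmas below.

## A Appendix

If $x_0\in S$ the iterates never move, so assume $x_0\notin S$. Each $x_k$ takes finitely many values, so all expectations are finite.

**Definition 1.** Write $M=L_{\max}$, so that $1/\gamma=3M$. Let $\mathbb E_k$ denote expectation given the history and $\hat x_k$. At iteration $k$, with $x=x_k$ and $g,d$ as in Algorithm 1, put

$$u=x-\mathcal P_S(x),\qquad \varepsilon=g-\nabla f(x),\qquad R=\|d\|+\gamma\|\varepsilon\|,$$

$$w_i=-(g_i+3Md_i)d_i,\qquad W=\textstyle\sum_iw_i.$$

Thus $q_i=w_i+\frac{3M}2d_i^2$. The optimality condition for the projection defining $d_i$ is

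$$(g_i+3Md_i)(x_i-y)\le w_i\qquad\text{for all }y\in\Omega_i. \tag{3}$$

Taking $y=x_i$ gives $w_i\ge0$. Nonexpansiveness of the projection and the error bound give

$$\|\tilde x-x\|\le R,\qquad\|u\|\le\kappa R. \tag{4}$$

Finally, $(s+t)^2\le\frac32s^2+3t^2$ gives

$$\tfrac{3M}2\|d\|^2\ge MR^2-\tfrac1{3M}\|\varepsilon\|^2. \tag{5}$$

**Lemma 1** (One iteration). *We have*

$$F(x)\le W+3\kappa MR^2, \tag{6}$$

$$\mathbb E_kF(x_{k+1})\le F(x)-P-\tfrac M2\mathbb E_kd_{i_k}^2+\tfrac5{6Mn}\|\varepsilon\|^2, \tag{7}$$

*where $P=(W+MR^2)/N$ for GS-q and $P=\mathbb E_kw_{i_k}+\theta^2MR^2/N$ for GS-r.*

*Proof.* By convexity, (3) with $y=x_i-u_i$, and (4),

$$F(x)\le\langle g-\varepsilon,u\rangle\le W-\langle3Md+\varepsilon,u\rangle\le W+3MR\cdot\kappa R.$$

This is (6). Next, smoothness along $e_i$ gives

$$F(x+d_ie_i)-F(x)\le(g_i-\varepsilon_i)d_i+\tfrac M2d_i^2\le-q_i-\tfrac M2d_i^2+\tfrac1{2M}\varepsilon_i^2.$$

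Each coordinate is selected with probability at most $1/n$, so $\mathbb E_k\varepsilon_{i_k}^2\le\|\varepsilon\|^2/n$. For (7) it remains to show that $\mathbb E_kq_{i_k}\ge P-\|\varepsilon\|^2/(3Mn)$.

For GS-q, a block maximum is at least the block average. Hence $\mathbb E_kq_{i_k}\ge(W+\frac{3M}2\|d\|^2)/N$, and (5) finishes the proof.

For GS-r, let $\ell_i\in[0,\infty]$ be the distance from $x_i$ to the end of $\Omega_i$ in the direction $-g_i$. The score is $\min\{|g_i|,\ell_i\}$. So $|d_i|=\min\{\gamma|g_i|,\ell_i\}$ lies between $\min\{1,\gamma\}$ and $\max\{1,\gamma\}$ times the score, and $|d_{i_k}|\ge\theta|d_i|$ throughout the chosen block. Hence $\mathbb E_kq_{i_k}\ge\mathbb E_kw_{i_k}+\frac{3M}2\theta^2\|d\|^2/N$, and (5) applies again. $\square$

**Lemma 2** (Summing the errors). *Assume (2). Let $V:\Omega\to\mathbb R$ and $\sigma\in[0,1]$ satisfy $\sigma T\le\frac12$ and, at every iteration,*

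$$\mathbb E_kV(x_{k+1})\le(1-\sigma)V(x_k)-\tfrac M2\mathbb E_kd_{i_k}^2+\tfrac1{Mn}\|\varepsilon\|^2. \tag{8}$$

*Then $\mathbb EV(x_K)\le(1-\sigma)^KV(x_0)$ for all $K$. The conditions on $\sigma$ hold whenever $0\le\sigma\le1/n$.*

*Proof.* Let $\rho=1-\sigma$ and $s_j=\mathbb E\|x_{j+1}-x_j\|^2$, with $s_j=0$ for $j<0$. Changing one coordinate at a time gives

$$\|\varepsilon\|\le L_{\rm res}\|\hat x_k-x_k\|_1\le L_{\rm res}\sum_{j\in J(k)}\|x_{j+1}-x_j\|.$$

Applying Cauchy–Schwarz and unrolling (8), we get

$$\mathbb EV(x_K)\le\rho^KV(x_0)+\sum_{k=0}^{K-1}\rho^{K-1-k}\Big(-\frac M2s_k+\frac{TL_{\rm res}^2}{Mn}\sum_{j=k-T}^{k-1}s_j\Big).$$

Each $s_j$ occurs in at most $T$ inner sums, and $\rho^T\ge1-\sigma T\ge\frac12$. Its total coefficient is therefore at most

$$\rho^{K-1-j}\Big(-\frac M2+\frac{2T^2L_{\rm res}^2}{Mn}\Big),$$

which is nonpositive by (2). The last assertion holds because $T\le\sqrt n/2$. $\square$

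**Proof of Theorem 2**

(a) Let $\sigma=1/(\max\{1,3\kappa\}N)\le1/n$. By (6), $P\ge\sigma F(x)$. So (7) gives (8) with $V=F$, and Lemma 2 applies.

(b) Let $\sigma=2\theta^2M/(L\kappa^2N)$, reading $\theta=1$ for GS-q. Since $g^*=0$, we have $F(x)\le\frac L2\|u\|^2\le\frac L2\kappa^2R^2$. Again $P\ge\sigma F(x)$, and (8) holds with $V=F$.

It remains to check the conditions on $\sigma$. At $k=0$ we have $\varepsilon=0$ and $F(x_0)>0$, so (8) forces $\sigma\le1$. Also $\|u\|\le\kappa\gamma\|\nabla f(x_0)\|$, while $\|\nabla f(x_0)\|$ is at most both $L\|u\|$ and $\sqrt NL_{\rm res}\|u\|$. Hence $1\le\kappa^2\gamma^2L\sqrt NL_{\rm res}$. This gives $\sigma\le2L_{\rm res}/(9M\sqrt N)$, so $\sigma T\le\frac19$. $\square$

**Proof of Theorem 3**

We apply the same two lemmas after truncating the linear term responsible for Example 2.

If $g_i^*\ne0$, optimality forces the $i$th coordinate of every solution to be the same endpoint of $\Omega_i$. For such $i$, the quantity $u_i$ depends only on $x_i$, and $g_i^*u_i\ge0$ on $\Omega$. Set

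$$C=\frac{4mL^2\kappa}{\theta^2M},\qquad\phi_i(x)=\max\{0,\;g_i^*u_i-2Cu_i^2\},\qquad V=F-\sum_i\phi_i.$$

Each $\phi_i$ depends only on $x_i$, since it vanishes when $g_i^*=0$. With $a=\nabla f(x)-g^*$ and $h=F(x)-\langle g^*,u\rangle$, we have

$$V(x)=h+\sum_i\min\{g_i^*u_i,\;2Cu_i^2\},\qquad0\le h\le\langle a,u\rangle, \tag{9}$$

where the bounds on $h$ follow from convexity.

*Size of $V$.* Let $r=\tilde x-x$. The projection inequality $\langle\nabla f(x)+3Mr,\,u+r\rangle\le0$ gives

$$\langle a,u\rangle+\langle g^*,u+r\rangle+3M\|r\|^2\le-\langle a+3Mu,r\rangle\le4L\kappa\|r\|^2. \tag{10}$$

All three terms on the left are nonnegative. Taking $x=x_0$ shows $3M\le4L\kappa\le C$. Co-coercivity of an $L$-Lipschitz convex gradient [7, Theorem 2.1.5] states that $\|a\|^2\le L\langle a,u\rangle$. Thus $\|a\|^2\le4L^2\kappa R^2$ by (10) and (4).

If $|r_i|\le|u_i|/2$, then $g_i^*u_i\le2g_i^*(u_i+r_i)$. Otherwise $2Cu_i^2\le8Cr_i^2$. Both right-hand sides are nonnegative for every $i$, so (9) and (10) give

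$$V(x)\le\langle a,u\rangle+2\langle g^*,u+r\rangle+8C\|r\|^2\le10CR^2. \tag{11}$$

*Decrease of $V$.* If $g_i^*\ne0$, then $u_i(u_i+d_i)\ge0$, because $x_i$ and $x_i+d_i$ lie on the same side of the endpoint. So (3) gives $g_iu_i\le w_i-3Md_iu_i\le w_i+Cu_i^2$. Since $g^*=g-a-\varepsilon$,

$$g_i^*u_i-2Cu_i^2\le w_i-(a_i+\varepsilon_i)u_i-Cu_i^2\le w_i+\frac{a_i^2+\varepsilon_i^2}{2C}.$$

The last expression is nonnegative, so it bounds $\phi_i(x)$ for every $i$. Therefore

$$\mathbb E_k\phi_{i_k}(x)\le\mathbb E_kw_{i_k}+\frac{\|a\|^2+\|\varepsilon\|^2}{2Cn}\le\mathbb E_kw_{i_k}+\frac{\theta^2MR^2}{2N}+\frac{\|\varepsilon\|^2}{6Mn}. \tag{12}$$

Only coordinate $i_k$ changes, so $V(x_{k+1})-V(x)\le F(x_{k+1})-F(x)+\phi_{i_k}(x)$. Adding (7) and (12) and using (11) gives (8) with $\sigma=\theta^2M/(20CN)\le1/n$. Since $V\le F$, Lemma 2 yields

$$\mathbb EV(x_k)\le(1-\sigma)^kF(x_0).$$

*Return to $F$.* By (9), the indices with $\phi_i>0$ satisfy $2C\sum u_i^2\le V$. Cauchy–Schwarz then gives

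$$F\le V+\|g^*\|\sqrt{V/(2C)}\le V+\|g^*\|\sqrt{V/M}.$$

Take expectations, and use Jensen's inequality and $\sqrt{1-\sigma}\le1-\sigma/2$. Since $\sigma/2=\theta^4M^2/(160\,mL^2\kappa N)$, the theorem follows. $\square$
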